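# Short Proofs for Sherali-Adams and the Violation Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathsf{viol}_{\mathcal C}$ count the falsified clauses of an unsatisfiable CNF formula $\mathcal C$. Fleming, Göös, Grosser and Robere characterized Sherali-Adams refutations as conical juntas equal to $\mathsf{viol}_{\mathcal C}-\varepsilon$, and proved that pebbling formulas can require large degree when $\varepsilon$ is close to $1$. We give a simpler proof of this separation, based on one inequality between three bits. It gives $m$-vertex graphs of in-degree at most two whose pebbling formulas need degree $\Omega(\sqrt{m/\log m})$ even to approximate $\mathsf{viol}-1$ within $1/10$. A second argument, for exact representations only, uses no probability and shows that the degree is $\Theta(h)$ for the pyramid of height $h$.

We also derive their characterization and their interpolation theorem from a single identity, counting the input clauses towards the degree and size of a refutation. Their separation of extension complexity from monotone circuit size then follows, as in their paper, from a published lifting theorem.

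## 1 Introduction

The Sherali-Adams hierarchy tightens a linear relaxation of a boolean problem by reasoning about a few variables at a time. Its certificates are built from *conical juntas*, which are non-negative linear combinations of conjunctions. The least degree of a conical junta equal to a function $f$ is written $\deg^+(f)$. This measure is the query analogue of non-negative rank, and so it connects proof complexity with extended formulations.

### 1.1 Violation Counts as Proofs and as Circuits

A CNF formula $\mathcal C$ is unsatisfiable exactly when $\mathsf{viol}_{\mathcal C}\ge 1$. A conical junta equal to $\mathsf{viol}_{\mathcal C}-\varepsilon$, for any $\varepsilon>0$, therefore refutes it. The case $\varepsilon=1$ was studied by Göös, Jain and Watson [9] and, with integer coefficients, by Filmus, Mahajan, Sood and Vinyals [6]. The latter authors conjectured a polynomial degree lower bound for the pebbling formula of the pyramid, or of a modification such as a pyramid on a stack of butterflies [6, Section 4.3].

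There is a parallel notion for a monotone, possibly partial, boolean function $f$. For $\alpha\in f^{-1}(1)$ and $\beta\in f^{-1}(0)$, put $S_f^+(\alpha,\beta)=\sum_i\alpha_i(1-\beta_i)$, and define
$$\mathsf{msep}(f)=\min_{\varepsilon>0}\operatorname{rank}^+(S_f^+-\varepsilon),\qquad \mathsf{msep}_1(f)=\operatorname{rank}^+(S_f^+-1),$$
where constants are subtracted entrywise. These quantities measure linear programs that separate the ones of $f$ from its zeros [4, 9, 11].

Fleming, Göös, Grosser and Robere [7] determined the role of $\varepsilon$. When it is unrestricted, one obtains all of Sherali-Adams, and $\mathsf{msep}$ interpolates its refutations. When $\varepsilon=1$, one cannot simulate Resolution or monotone circuits, respectively.

Two later papers are closely related. Part [14] removed an exponential loss from the normal form when size counts conjunctions. Göös et al. [8] showed that low-degree Sherali-Adams needs exponentially large coefficients to simulate Resolution. That stronger separation has a longer proof, which relies on the approximate degree of OR, and we do not reprove it.

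### 1.2 Our Results

We reprove the four results announced in [7, Section 1.2]. Our main contribution concerns the degree separation, Theorem 1.3 below, which is the technical core of that paper.

**Normal Form for Sherali-Adams.** Let $\mathsf{SA}(\mathcal C)$ be the least degree of a Sherali-Adams refutation of $\mathcal C$, and let $w(\mathcal C)$ be its largest clause width. Throughout, size counts distinct monomials, and all clauses of $\mathcal C$ count towards the degree and size of a refutation.

**Theorem 1.1** (cf. [7, Theorem 1.5]). *If $\mathcal C$ has a Sherali-Adams refutation of degree $d$ and size $s$, then for some $\varepsilon>0$ the function $\mathsf{viol}_{\mathcal C}-\varepsilon$ is a conical junta of degree at most $d$ and size at most $s2^d$. Moreover,*
$$\mathsf{SA}(\mathcal C)=\max\Big\{w(\mathcal C),\ \min_{\varepsilon>0}\deg^+(\mathsf{viol}_{\mathcal C}-\varepsilon)\Big\}.$$

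The statement in [7] mentions neither the convention on clauses nor the term $w(\mathcal C)$, but both are needed. An unused wide clause on fresh variables raises the degree of $\mathsf{viol}_{\mathcal C}$. In the other direction, the formula with all $2^n$ clauses of width $n$ has $\mathsf{viol}_{\mathcal C}=1$.

The proofs in [7, 14] are already short, and our saving here is modest. We keep their observation that the complement of a conjunction is a conical junta. One identity replaces the rewriting of the multipliers and the equalizing of their coefficients.

**Feasible Interpolation for Sherali-Adams.** The same identity bounds the separation complexity of the unsatisfiability certificate $\mathsf{cert}_{\mathcal C}$, defined in Section 2.2.

**Theorem 1.2** (cf. [7, Theorem 1.7]). *If $\mathcal C$ consists of $m$ distinct clauses and has a Sherali-Adams refutation of size $s$, then $\mathsf{msep}(\mathsf{cert}_{\mathcal C})\le 2s+m=O(s^2)$ for every partition of its variables.*

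The direct argument in [7, Section 3.2] loses a factor $2^d$. Their appendix avoids the loss using pseudo-expectations, feasible disjunction and non-negative span programs. We avoid it by noting that a rectangle minus a subrectangle splits into two rectangles. We do not obtain their further conclusion about span programs.

**Separation Results.** Write $\mathsf{viol}_G$ for the violation count of the pebbling formula of a DAG $G$. If $G$ has in-degree at most two, this formula has a Resolution refutation of linear size and width at most three.

**Theorem 1.3** (cf. [7, Theorems 1.8 and 4.5]). *For every sufficiently large $m$ there is an $m$-vertex DAG $G$ of in-degree at most two such that every conical junta within $1/10$ of $\mathsf{viol}_G-1$ on all inputs has degree $\Omega(\sqrt{m/\log m})$. In particular, this bound holds for $\deg^+(\mathsf{viol}_G-\varepsilon)$ whenever $0.9\le\varepsilon\le1$.*

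The shortest earlier proof that we know is the original one, which gives degree $\Omega(m^{1/3})$ at error $1/20$. It starts from an auxiliary Iteration problem, normalizes the conjunctions, and sorts them into two classes. One class is handled by a coupling and the other by double counting families of disjoint paths. A reduction to pebbling completes the proof.

We retain two ideas from it: comparing random inputs with one, two and three violations, and cutting paths at a place that a conjunction does not read. Comparisons of this type go back to [9, 16]. All the steps just listed are replaced by the Bonferroni inequality for three events, applied to every conjunction alike and directly on the pebbling formula.

For exact representations we give a different argument, which settles the conjecture of [6] on the pyramid itself. We know of no earlier proof for this graph.

**Theorem 1.4.** *The pyramid $\Pi_h$ of height $h\ge1$ satisfies $h/2<\deg^+(\mathsf{viol}_{\Pi_h}-1)\le 2h+4$.*

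Finally, Theorem 1.3 gives the circuit separation for the Generation function.

**Theorem 1.5** ([7, Theorem 1.9]). *$\mathrm{GEN}_n$ has monotone circuits of polynomial size, while $\mathsf{msep}_1(\mathrm{GEN}_n)\ge 2^{n^{\Omega(1)}}$.*

This last deduction follows [7] and uses the lifting theorem of Kothari, Meka and Raghavendra [13]. The proofs of Theorems 1.1–1.4 are self-contained, apart from Carathéodory's theorem in Theorem 1.2.

### 1.3 Paper Outline

Section 2 fixes notation. Section 3 proves Theorems 1.1 and 1.2. Section 4 proves the separations and can be read without Section 3.

## 2 Preliminaries

### 2.1 Proof Systems

**Conical Juntas.** We identify functions on the boolean cube with multilinear polynomials and write $x_U=\prod_{u\in U}x_u$. For disjoint sets $S,T$, the *conjunction*
$$J_{S,T}=x_S\prod_{t\in T}(1-x_t)$$
*reads* $S\cup T$ and has degree $|S\cup T|$. The *degree* of a list of conjunctions is their largest degree. Its *size* is the number of distinct monomials in their expansions. A conical junta is measured by its list of conjunctions.

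A non-negative function of $d$ variables is a conical junta of degree at most $d$ in those variables: use one conjunction for each row of its truth table.

**Sherali-Adams.** Let $\mathcal C=C_1\wedge\dots\wedge C_m$ have no tautological clauses. Let $\overline C_i$ be the conjunction expressing that $C_i$ is false, so that $\mathsf{viol}_{\mathcal C}=\sum_i\overline C_i$. A *Sherali-Adams refutation* is an identity $\sum_i\overline C_i\mathcal J_i=1+\mathcal J_0$ with conical juntas $\mathcal J_0,\dots,\mathcal J_m$. Distributing the products and discarding zero terms gives
$$\sum_k\lambda_kK_k=1+\mathcal J_0,\tag{1}$$
where $\lambda_k>0$ and $K_k$ is a conjunction containing all literals of some $\overline C_{i(k)}$. The degree and size of the refutation are those of the list consisting of the $K_k$, the conjunctions of $\mathcal J_0$, and all the $\overline C_i$.

**Pebbling Formulas.** Let $G$ be a DAG with a unique sink $r$. Its pebbling formula has a variable for each vertex. It says that $r$ is false, and that a vertex is true whenever all its predecessors are true. Thus
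$$\mathsf{viol}_G=x_r+\sum_v(1-x_v)\,x_{\mathrm{pred}(v)}.\tag{2}$$
We identify an assignment with its set $A$ of **false** vertices. Then $J_{S,T}(A)=1$ exactly when $A$ contains $T$ and avoids $S$.

A *path* always starts at $r$ and moves from each vertex to one of its predecessors. It is *full* if it ends at a source. If $r\in A$, then (2) counts the vertices of $A$ with no predecessor in $A$. This gives the following fact.

**Fact 2.1.** *A non-empty union of paths with a common endpoint has exactly one violation. A non-empty union of full paths has one violation for each distinct endpoint.*

### 2.2 Non-negative Rank and Certificates

The non-negative rank $\operatorname{rank}^+(M)$ is the least number of non-negative rank-one matrices that sum to $M$. A *rectangle* is a product of a set of rows and a set of columns. We identify it with its indicator matrix.

Given a partition $(X,Y)$ of the variables of an unsatisfiable formula $\mathcal C$, split each clause as $C_i=C_i^X\vee C_i^Y$. The *unsatisfiability certificate* of Hrubeš and Pudlák [12] is the partial function on $\{0,1\}^m$ given by
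$$\mathsf{cert}_{\mathcal C}(\alpha)=\begin{cases}1&\text{if }\{C_i^Y:\alpha_i=0\}\text{ is satisfiable},\\ 0&\text{if }\{C_i^X:\alpha_i=1\}\text{ is satisfiable}.\end{cases}$$

## 3 Upper Bounds

Given a refutation (1), put $\varepsilon=1/\sum_k\lambda_k$. The sum is positive because the right side of (1) is at least $1$. For every function $F$,
$$F-\varepsilon=\varepsilon\mathcal J_0+\varepsilon\sum_k\lambda_k(F-K_k).\tag{3}$$
We use this identity with two choices of $F$.

### 3.1 The Normal Form

*Proof of Theorem 1.1.* Take $F=\mathsf{viol}_{\mathcal C}$. Then
$$F-K_k=(\overline C_{i(k)}-K_k)+\sum_{j\ne i(k)}\overline C_j.$$
The term in parentheses is a non-negative function of the variables of $K_k$. Hence (3) is a conical junta of degree at most $d$. Each of its monomials divides the highest-degree monomial of a conjunction in the refutation's list, so its size is at most $s2^d$.

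Conversely, $\mathsf{viol}_{\mathcal C}-\varepsilon=\mathcal J$ gives the refutation $\sum_i\overline C_i/\varepsilon=1+\mathcal J/\varepsilon$. Its degree is the larger of $w(\mathcal C)$ and the degree of $\mathcal J$. ∎

### 3.2 Feasible Interpolation

*Proof of Theorem 1.2.* By (1), the constant $1$ lies in the cone generated by the $K_k$ and the negatives of the conjunctions in $\mathcal J_0$. These span a space of dimension at most $s$. By Carathéodory's theorem for cones, we may therefore assume that (1) uses at most $s$ conjunctions.

For each $1$-input $\alpha$ of $\mathsf{cert}_{\mathcal C}$, fix a witnessing assignment $y_\alpha$ to $Y$. For each $0$-input $\beta$, fix a witnessing assignment $x_\beta$ to $X$. Evaluation at $(x_\beta,y_\alpha)$ turns (1) into a matrix identity in which every conjunction is a rectangle.

Now take $F=S^+_{\mathsf{cert}_{\mathcal C}}=\sum_iR_i$, where $R_i$ is the rectangle $\{\alpha_i=1\}\times\{\beta_i=0\}$. If $(x_\beta,y_\alpha)$ falsifies $C_i$, then $\alpha_i=1$ and $\beta_i=0$ by the choice of witnesses. So $K_k$ is a subrectangle $P'\times Q'$ of $R_{i(k)}=P\times Q$, and
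$$F-K_k=(P\setminus P')\times Q\;+\;P'\times(Q\setminus Q')\;+\sum_{j\ne i(k)}R_j.$$
Thus (3) expresses $F-\varepsilon$ as a non-negative combination of $R_1,\dots,R_m$ and at most $2s$ other rectangles.

Finally, $m\le s^2$, since each $\overline C_i=J_{S,T}$ is determined by its two monomials $x_S$ and $x_{S\cup T}$. ∎

## 4 Lower Bounds

### 4.1 Approximate Lower Bound for Pebbling

Let $N=2^\ell$ with $\ell\ge6$. The *shift graph* $\Gamma_\ell$ has vertices $(i,w)$, where $0\le i\le N\ell$ is the *level* and $w\in\{0,1\}^\ell$. For $i<N\ell$, the predecessors of $(i,w_1\cdots w_\ell)$ are
$$(i+1,\,w_2\cdots w_\ell0)\qquad\text{and}\qquad(i+1,\,w_2\cdots w_\ell1).$$
Put $r=(0,0^\ell)$ at the top, and keep only the vertices on paths from $r$. This is a variant of the stack of butterflies suggested in [6].

We identify a full path with the string $z\in\{0,1\}^{N\ell}$ of bits that it appends. Its vertex at level $i$ is given by the last $\ell$ bits of $0^\ell z_1\cdots z_i$.

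**Theorem 4.1.** *Every conical junta within $1/10$ of $\mathsf{viol}_{\Gamma_\ell}-1$ on all inputs has degree greater than $N/25$.*

*Proof.* Choose $c\in\{0,\dots,N-1\}$ uniformly. Then choose, independently and uniformly, two *heads* $\sigma_1,\sigma_2\in\{0,1\}^{c\ell}$ and three *tails* $\tau_1,\tau_2,\tau_3\in\{0,1\}^{(N-c)\ell}$. A head followed by a tail is a full path. Define the assignments
$$A_i=\sigma_1\tau_i\cup\sigma_2\tau_i,\qquad A_{ij}=\sigma_1\tau_i\cup\sigma_2\tau_j\quad(i<j),\qquad A_{123}=\sigma_1\tau_1\cup\sigma_2\tau_2\cup\sigma_2\tau_3.$$
For every value of $c$, the set $A_{12}$ is a union of two independent uniform full paths. The endpoint of a full path is given by its last $\ell$ bits, so Fact 2.1 yields
$$\mathsf{viol}(A_1)=1,\qquad \mathbb E\,\mathsf{viol}(A_{12})=2-1/N,\qquad \mathsf{viol}(A_{123})\le3.\tag{4}$$

**Claim 4.2.** *Every conjunction $J$ of degree at most $d\le N$ satisfies*
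$$3(1-d/N)^2\;\mathbb E J(A_{12})\le\mathbb E J(A_{123})+3\,\mathbb E J(A_1).$$

By linearity, the claim extends to conical juntas of degree at most $d$. If one of degree at most $N/25$ were within $1/10$ of $\mathsf{viol}-1$, then (4) would give
$$3\cdot0.96^2\cdot(0.9-1/N)\le 2.1+3\cdot0.1=2.4.$$
For $N\ge64$ the left side exceeds $2.44$, a contradiction. ∎

*Proof of Claim 4.2.* Let *band $c$* consist of the levels $c\ell<i\le(c+1)\ell$. Condition on a value of $c$ for which $J$ reads nothing in band $c$. There are at least $N-d$ such values.

Above the band, a path depends only on its head. Below the band, it depends only on its tail. So all seven assignments agree above the band, and below it each is the union of the tails named in its subscript.

Let $e_k\in\{0,1\}$ indicate that $\tau_k$ visits no vertex below the band that $J$ reads. Any three bits satisfy
$$e_1+e_2+e_3\le1+e_2e_3+e_1e_3+e_1e_2.$$
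Multiply this inequality by $J(A_{123})$. Dropping a tail with $e_k=1$ changes nothing that $J$ reads. For example, $e_3J(A_{123})=e_3J(A_{12})$ and $e_2e_3J(A_{123})\le J(A_1)$. Therefore
$$e_1J(A_{23})+e_2J(A_{13})+e_3J(A_{12})\le J(A_{123})+J(A_1)+J(A_2)+J(A_3).$$

A random tail visits a given vertex below the band with probability $1/N$, so $e_3=1$ with probability at least $1-d/N$. Given $c$, the bit $e_3$ is independent of $A_{12}$. Taking expectations and using the symmetry of the tails,
$$3(1-d/N)\,\mathbb E[J(A_{12})\mid c]\le\mathbb E[J(A_{123})\mid c]+3\,\mathbb E[J(A_1)\mid c].$$
The left side does not depend on $c$. The inequality holds for at least $N-d$ values of $c$, and the right side is non-negative for the others. Averaging over $c$ proves the claim. ∎

*Proof of Theorem 1.3.* The graph $\Gamma_\ell$ has at most $N(N\ell+1)$ vertices. Take the largest $\ell$ for which this number is at most $m$, so that $N=\Omega(\sqrt{m/\log m})$. To reach exactly $m$ vertices, attach a chain of new vertices feeding into one source. Setting the new variables to $1$ restores $\mathsf{viol}_{\Gamma_\ell}$ and does not increase the degree of a conical junta. Now apply Theorem 4.1. ∎

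*Remark.* In [7, Section 4.2], the variables and clauses of a pebbling formula are attached to edges. The formula of $\Gamma_\ell$ also has that form: interchange $0$ and $1$ in assignments, and read $(i,w)$ as an edge from $(i,w_1\cdots w_{\ell-1})$ to $(i+1,w_2\cdots w_\ell)$.

### 4.2 Exact Lower Bound for Pyramids

The pyramid $\Pi_h$ has the vertices $(i,j)\in\mathbb Z_{\ge0}^2$ with $i+j\le h$, and its sink is $r=(0,0)$. If $i+j<h$, the predecessors of $(i,j)$ are $(i+1,j)$ and $(i,j+1)$. *Row $a$* is the line $i=a$, and *column $b$* is the line $j=b$.

A conjunction in a representation of $\mathsf{viol}-1$ must reject every assignment with exactly one violation. We use a linear functional to find a conjunction that fails to do so. The functional records whether a set blocks all full paths, as in Cook's pebbling lower bound [3], and it is modelled on Nullstellensatz designs for pebbling [1, 2, 5]. Paths serve as one-violation assignments in [10], and a passage from Nullstellensatz bounds to Sherali-Adams bounds also occurs in [8].

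*Proof of Theorem 1.4.* Suppose that $\mathsf{viol}-1=\sum_k\lambda_kJ_k$, where $\lambda_k>0$ and each conjunction $J_k$ has degree at most $d=\lfloor h/2\rfloor$. Define a linear functional on multilinear polynomials by
$$L(x_U)=\begin{cases}1&\text{if some full path avoids }U,\\0&\text{otherwise.}\end{cases}$$
Then $L(1)=1$ and $L(x_r)=0$. Moreover, $L(x_{\mathrm{pred}(v)})=L(x_vx_{\mathrm{pred}(v)})$ for every $v$. If $v$ is a source, both sides are $1$. Otherwise, a full path that avoids $\mathrm{pred}(v)$ also avoids $v$.

By (2), it follows that $L(\mathsf{viol}-1)=-1$. Hence some $J_k=J_{S,T}$ has $L(J_{S,T})<0$, and in particular $T\ne\emptyset$.

Since $|S\cup T|\le d$, there are $a,b\in\{0,\dots,d\}$ such that row $a$ and column $b$ both avoid $S\cup T$. They cross at $p=(a,b)$, which is a vertex because $a+b\le h$.

**Claim 4.3.** *Every $t\in T$ lies on a path that ends at $p$ and avoids $S$.*

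Let $A$ be the union of these paths. Then $J_k(A)=1$, and $\mathsf{viol}(A)=1$ by Fact 2.1. This gives $0=\mathsf{viol}(A)-1\ge\lambda_k>0$, which proves the lower bound.

For the upper bound, query $x_r$. If it is false, repeatedly query the predecessors of the current vertex and move to a false one, until none exists. This decision tree finds a falsified clause within $2h+1$ queries. Write $D$ for the conjunction describing a leaf and $C_D$ for the clause found there. Since $\sum_DD=1$ and $D\overline C_D=D$,
$$\mathsf{viol}-1=\sum_D\sum_{C\ne C_D}D\,\overline C.$$
This conical junta has degree at most $2h+4$. ∎

*Proof of Claim 4.3.* Expanding the conjunction gives
$$0\ne L(J_{S,T})=\sum_{W\subseteq T\setminus\{t\}}(-1)^{|W|}\Big(L(x_{S\cup W})-L(x_{S\cup W\cup\{t\}})\Big).$$
Some summand is non-zero. For the corresponding set $U=S\cup W$, there is a full path avoiding $U$, and every such path visits $t$.

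Follow one of these paths until it first meets row $a$ or column $b$. It must meet one of them, since it ends with $i+j=h\ge a+b$. At the first meeting we have $i\le a$ and $j\le b$. From there, continue straight along that line, through $p$, to a source.

The new full path still avoids $U$, so it visits $t$. Since $t$ lies on neither line, the visit occurs before the path joins the line. Stopping the path at $p$ proves the claim. ∎

### 4.3 Extended Formulations versus Monotone Circuits

The input to $\mathrm{GEN}_n$ is a set of triples from $[n]^3$. The point $1$ is generated, and a triple $(i,j,k)$ in the set generates $k$ once $i$ and $j$ are generated. The output is $1$ if $n$ is generated. Running $n$ rounds of this process gives a monotone circuit of size $O(n^4)$.

For a gadget $g$, let $f\circ g^k$ be the matrix with entries $f(g(x_1,y_1),\dots,g(x_k,y_k))$.

**Theorem 4.4** (Kothari, Meka and Raghavendra [13, Theorem 1.7]). *There are constants $c_0,C_0>0$ such that, for every $k$ and every integer $b\ge C_0\log k$, some $g:\{0,1\}^b\times\{0,1\}^b\to\{0,1\}$ has the following property. Every $f:\{0,1\}^k\to\mathbb R_{\ge0}$ with mean $1$ under the uniform distribution satisfies*
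$$\operatorname{rank}^+(f\circ g^k)\ge2^{\,c_0b\,(\deg^+(f+1/k)-8\deg f)}.$$

*Proof of Theorem 1.5.* Let $\Gamma_\ell$ have $m$ vertices, and let $\mu\in(0,m]$ be the mean of $\mathsf{viol}-1$. Add dummy variables to view $f=(\mathsf{viol}-1)/\mu$ as a function of $k=10m$ variables. Since $\mu/k\le1/10$, Theorem 4.1 gives $\deg^+(f+1/k)>N/25$, while $\deg f\le3$. Dummy variables only repeat rows and columns. So Theorem 4.4, with $b=\lceil C_0\log k\rceil$, yields
$$\operatorname{rank}^+\big((\mathsf{viol}-1)\circ g^m\big)\ge2^{\Omega(N)}.$$

We now use the embedding of Raz and McKenzie [15]. Suppose $n\ge m2^b+2$, and name distinct points of $[n]\setminus\{1,n\}$ by the pairs $(v,a)$, where $v$ is a vertex and $a\in\{0,1\}^b$.

- For a row $x$, write $\hat v=(v,x_v)$. Let $P_x$ consist of $(\hat u,\hat w,\hat v)$ for each $v$ with predecessors $u,w$, of $(1,1,\hat v)$ for each source $v$, and of $(\hat r,\hat r,n)$. This set generates $n$.
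- For a column $y$, put $U_y=\{1\}\cup\{(v,a):g(a,y_v)=1\}$. Let $Q_y$ contain every triple except those with the first two points in $U_y$ and the third outside it. This set generates only points of $U_y$, so it does not generate $n$.

The triples of $P_x$ correspond to the clauses of the pebbling formula. A triple is missing from $Q_y$ exactly when the assignment $v\mapsto g(x_v,y_v)$ falsifies its clause. Hence
$$S^+_{\mathrm{GEN}_n}(P_x,Q_y)=(\mathsf{viol}\circ g^m)(x,y),$$
and so $\mathsf{msep}_1(\mathrm{GEN}_n)\ge2^{\Omega(N)}$. Since $m2^b=N^{O(1)}$, the largest admissible $\ell$ has $N=n^{\Omega(1)}$. ∎

## References

[1] J. Buresh-Oppenheim, M. Clegg, R. Impagliazzo, and T. Pitassi. Homogenization and the polynomial calculus. *Computational Complexity* 11, 2002.

[2] S. R. Buss. Lower bounds on Nullstellensatz proofs via designs. In *Proof Complexity and Feasible Arithmetics*, pages 59–71. AMS, 1998.

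[3] S. A. Cook. An observation on time-storage trade off. *J. Comput. Syst. Sci.* 9(3), 1974.

[4] M. de Oliveira Oliveira and P. Pudlák. Representations of monotone Boolean functions by linear programs. *ACM Trans. Comput. Theory* 11(4), 2019.

[5] S. F. de Rezende, O. Meir, J. Nordström, T. Pitassi, R. Robere, and M. Vinyals. Lifting with simple gadgets and applications to circuit and proof complexity. *FOCS*, 2020.

[6] Y. Filmus, M. Mahajan, G. Sood, and M. Vinyals. MaxSAT resolution and subcube sums. *SAT*, 2020. arXiv:2005.11589.

[7] N. Fleming, M. Göös, S. Grosser, and R. Robere. On semi-algebraic proofs and algorithms. *ITCS*, 2022. ECCC TR22-003. Numbering refers to the version of January 19, 2022.

[8] M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere, and R. Tao. Separations in proof complexity and TFNP. *FOCS*, 2022. arXiv:2205.02168.

[9] M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM J. Comput.* 47(1), 2018.

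[10] M. Göös and T. Pitassi. Communication lower bounds via critical block sensitivity. *SIAM J. Comput.* 47(5), 2018.

[11] P. Hrubeš. On $\epsilon$-sensitive monotone computations. *Computational Complexity* 29(2), 2020.

[12] P. Hrubeš and P. Pudlák. Random formulas, monotone circuits, and interpolation. *FOCS*, 2017.

[13] P. K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *STOC*, 2017. Numbering refers to arXiv:1610.02704.

[14] F. Part. Nonnegative rank bounds for the Algebraic Monotone Calculus. arXiv:2611.01055, 2026.

[15] R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica* 19(3), 1999.

[16] T. Rothvoss. The matching polytope has exponential extension complexity. *J. ACM* 64(6), 2017.
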